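# Near-Minimax Exploration in Polynomial Time for Deterministic Policies in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a discounted MDP that is accessible only through a simulator. It has effective horizon $H$, values normalized to $[0,1]$, and one constraint that limits the risk of catastrophe to $\tau$. We want a deterministic policy whose risk is at most $\tau+\nu$, where $\nu\le\tau$, and whose reward is within $\epsilon$ of the best deterministic policy of risk at most $\tau$. We give a polynomial-time algorithm that finds such a policy with high probability, for arbitrary transition probabilities, from

$$\tilde O\left(|S||A|\left[\frac{H}{\epsilon^2}+\frac{H\tau}{\nu^2}+\frac{\tau}{\epsilon^2\nu}+\frac{\tau^2}{\epsilon\nu^2}\right]\right)$$

simulator calls. This is optimal up to logarithmic factors when $\epsilon$, $\tau$ and $\nu/\tau$ are below an absolute constant, $|A|\ge2$, $|S|\ge\min\{1/\epsilon,\tau/\nu\}$ and $H\ge\log_2|S|$. The last two terms disappear if randomization is allowed. The returned policy uses finite memory, which a polynomial-time algorithm cannot avoid unless NP = RP.

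## Introduction

A manager of an ecosystem may want to maximize economic return while keeping the probability of an extinction small. The dynamics are often available only through an expensive simulator, and stakeholders may reject a policy that tosses coins. This leads to the problem of learning a deterministic policy for a Constrained MDP, or C-MDP (Altman, 1999), from few simulator calls.

Taleghan and Dietterich (2018) formulated this problem. Their main theorem states that their algorithm, ConstrainedDDV, has polynomial sample size and running time. The statement gives no explicit rate, and the algorithm competes only with policies that maximize a Lagrangian. That restriction can be costly. If the available (reward, risk) pairs are $(0,0)$, $(1/4,\tau)$ and $(1,3\tau)$, the best feasible choice maximizes no Lagrangian.

For randomized policies, much sharper results are now known. In our normalization, Vaswani, Yang, and Szepesvári (2022) showed that $\tilde O(|S||A|H/\epsilon^2)$ calls suffice when $\nu=\epsilon$. This is the rate for unconstrained MDPs (Azar, Munos, and Kappen, 2013). Their method averages policies, so it does not produce a deterministic one.

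For a known model, McMahan (2024) gave a fully polynomial approximation scheme for deterministic history-dependent policies. One can run it on an estimated model, but estimating every transition distribution in total variation takes a number of calls proportional to $|S|^2|A|$. Lu and Yi (2026) learn deterministic policies under the related chance constraints. With safety margin $\nu$, they use $\tilde O(d_0|S||A|H(\epsilon^{-2}+\nu^{-2}))$ calls, assuming a planning oracle and at most $d_0$ successors per state-action pair. Their lower bound matches for fixed $d_0$.

In this paper we compete with all deterministic policies, in polynomial time, with no oracle and no bound on the number of successors. We determine the sample size jointly in $|S|$, $|A|$, $H$, $\epsilon$, $\nu$ and $\tau$, up to logarithms and in the range stated in the abstract. For example, with constant $\tau$ and $\nu=\epsilon$ the rate is $|S||A|(H/\epsilon^2+1/\epsilon^3)$. Determinism then costs no more than logarithmic factors until $\epsilon$ falls below $1/H$. Unlike Taleghan and Dietterich, we let the output policy use memory. Claim 1 explains why this is needed.

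The next section sets up the problem. We then describe an extended value iteration and the algorithm built on it, and state the upper and lower bounds. All proofs are in the supplementary materials at the end.

## Problem Definition and Notation

A C-MDP has finite state and action sets $S$ and $A$, a start state $s_0$, a discount factor $\gamma\in(0,1)$, and known functions $r,c:S\times A\to[0,1]$. Put $H=1/(1-\gamma)$. A simulator call at $(s,a)$ returns an independent sample from the unknown distribution $P(\cdot|s,a)$. The reward and risk of a policy $\pi$ started at $s$ are

$$V^\pi(s)=\big(V_R^\pi(s),V_C^\pi(s)\big)=(1-\gamma)\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\,(r,c)(s_t,a_t).$$

If $c$ is the indicator of a set of absorbing catastrophic states, $V_C^\pi$ is the discounted probability of a catastrophe. A *deterministic* policy maps histories to actions. It is *stationary* if it depends only on the current state. A policy is *feasible* if $V_C^\pi(s_0)\le\tau$.

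**Definition 1.** An algorithm is *PAC-safe* if, on every C-MDP, both of the following hold with probability at least $1-\delta$.

1. It returns either Fail or a deterministic policy $\hat\pi$ with $V_C^{\hat\pi}(s_0)\le\tau+\nu$.
2. If a feasible deterministic policy exists, it returns a policy, and $V_R^{\hat\pi}(s_0)\ge V_R^\pi(s_0)-\epsilon$ for every feasible deterministic $\pi$.

We assume $\epsilon,\delta\in(0,1)$ and $0<\nu\le\tau\le1$. If $\tau<\nu\le1$, replace both by $(\tau+\nu)/2$. Running the algorithm with threshold $\tau-\nu$ gives an exactly feasible policy that competes with all deterministic policies of risk at most $\tau-\nu$. We write

$$\mathcal N=\frac{H}{\epsilon^2}+\frac{H\tau}{\nu^2}+\frac{\tau}{\epsilon^2\nu}+\frac{\tau^2}{\epsilon\nu^2}.$$

### Optimal Policies for C-MDPs

Feinberg (2000) used Hamiltonian cycles to show that optimizing over stationary deterministic policies is NP-hard. His idea also applies with inverse-polynomial tolerances.

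**Claim 1.** *Unless NP = RP, no algorithm running in time polynomial in $|S|,|A|,H,1/\epsilon,1/\nu$ satisfies Definition 1 for $\delta=1/3$ with a stationary output. This holds even if it need only compete with the stationary deterministic maximizers of $V_R-V_C$.*

If the Lagrangian class of Taleghan and Dietterich includes all tied maximizers, as their definition reads, then Claim 1 applies to their guarantee. We therefore keep determinism and allow memory. We use none of their results.

### Additional Definitions

Let $J$ be the least positive integer with $120J2^{-J}\le\epsilon$, and set

$$\alpha=2^{-J},\qquad\beta=\frac{\nu}{120J},\qquad\eta=\frac\beta\tau,\qquad T=\Big\lceil H\ln\frac4{\alpha\beta}\Big\rceil.$$

Then $\alpha,\eta\le1/120$, $\beta\le\eta$ and $1/\alpha\le240J/\epsilon$. Let $\Lambda=\{0,\alpha,2\alpha,\dots,\lambda_{\max}\}$, where $\lambda_{\max}$ is the least multiple of $\alpha$ that is at least $2/\beta$. Note that $\gamma^T\le\beta$ and $\gamma^T(1+\lambda_{\max})\le\alpha$.

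**Definition 2.** Write $(R,C)\succeq_i(R',C')$ if $R\ge R'-i\alpha$ and $C\le e^{i\eta}(C'+i\beta)$.

Indices add when these relations are chained. The relation $\succeq_i$ is preserved by nonnegative combinations of total weight at most 1, and by adding the same nonnegative pair to both sides.

**Definition 3.** A *schedule* on a finite ordered set is a map into $\Lambda$ that equals some $\lambda$ on an initial segment and $\lambda+\alpha$ on the rest. Either part may be empty.

We fix an order on $S$. There are at most $|\Lambda|(|S|+1)$ schedules on $S$.

**Definition 4.** An *entry* at $s$ is a deterministic policy $\pi$ together with a pair $(R,C)\in[0,1]^2$. It is *sound* if $V_R^\pi(s)\ge R$ and $V_C^\pi(s)\le C$. A *menu* is a finite set of entries.

In formulas, an entry stands for its pair.

### Confidence Intervals

Let $L=\lceil K\ln(|S||A|H/(\alpha\beta\delta))\rceil$ for a sufficiently large absolute constant $K$. Let $N$ be the least multiple of $T$ with $N\ge128LN_0$, where

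$$N_0=\frac T{\alpha^2}+\frac T{\eta\beta}+\frac1{\eta\alpha^2}+\frac1{\eta^2\alpha}.$$

A *batch* consists of $N$ fresh samples from every state-action pair. The confidence widths are

$$\xi_R=\frac{2L}{\alpha N}\le\frac\alpha{64}\min\Big\{\frac1T,\eta\Big\},\qquad\xi_C=\frac{2L}{\eta N}\le\frac1{64}\min\Big\{\frac\beta T,\eta\alpha\Big\}.\tag{1}$$

We use Bernstein's inequality in the following form. Let $\bar X$ be the mean of $n$ independent copies of $X\in[0,1]$. With probability at least $1-2e^{-\ell}$, for all $\zeta\in(0,1]$,

$$|\bar X-\mathbb EX|\le\sqrt{\frac{2\ell\operatorname{Var}X}n}+\frac{2\ell}{3n}\le\zeta\,\mathbb EX+\frac{2\ell}{\zeta n}.\tag{2}$$

When $(s,a)$ is understood, we write $P(s')=P(s'|s,a)$ and $Pf=\sum_{s'}P(s')f(s')$.

## Extended Value Iteration

Our value iteration operates on menus. An unrestricted backup could pick any entry at each successor, and a union bound over these choices would cost a factor of $|S|$. We instead make most choices by a rule with a short description, and charge for each departure from it.

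### Base Entries

The first batch gives an empirical kernel $\tilde P$. A successor $s'$ is *large* for $(s,a)$ if $\tilde P(s'|s,a)\ge\alpha/2$, and *small* otherwise. For $\lambda\in\Lambda$, let $\pi_\lambda$ be an optimal stationary deterministic policy for the kernel $\tilde P$ and the one-step reward $(1-\gamma)(r-\lambda c)$. Let $U_\lambda:S\to[-\lambda,1]$ be its value function in that model.

The second batch is stored as one list per state-action pair. For each $(\lambda,s)$, simulate $N/T$ trajectories of $\pi_\lambda$ of length $T$ from $s$, always reading the next unread sample of the relevant list. No list runs out. The lists are rewound for the next $(\lambda,s)$, a form of sample reuse in the spirit of Kearns, Mansour, and Ng (1999).

Let $\hat X$ and $\hat Y$ be the average normalized discounted reward and risk of these trajectories. The *base entry* $b_\lambda(s)$ has policy $\pi_\lambda$ and the pair

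$$\big(\hat X-2\alpha,\ (1+2\eta)(\hat Y+\beta)+\beta\big),$$

clipped to $[0,1]^2$. The initial menus are $\mathcal L_0(s)=\{b_\lambda(s):\lambda\in\Lambda\}$.

### Exit Rules

Round $j$ starts from menus $\mathcal L_{j-1}$. Fix $(s,a)$. A *cap* $\kappa$ is a multiple of $\beta$ in $(0,1]$. For a large successor $s'$, let $d_{\kappa,\lambda}(s')$ maximize $R-\lambda C$ among the entries of $\mathcal L_{j-1}(s')$ with $\tilde P(s')C\le\kappa$. Ties are broken in a fixed way, and $b_0(s')$ is used if no entry qualifies.

**Definition 5.** A *template* consists of a continuing state $u\in S\cup\{\bot\}$, two schedules $\sigma_1,\sigma_2$ on $S$, and a cap $\kappa$. It assigns $b_{\sigma_1(s')}(s')$ to each small $s'\ne u$, and $d_{\kappa,\sigma_2(s')}(s')$ to each large $s'\ne u$. An *exit rule with $k$ exceptions* is a template in which the entries at $k$ large successors $s'\neq u$ are replaced by arbitrary entries of $\mathcal L_{j-1}(s')$.

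For an exit rule $f$, let $(f_R(s'),f_C(s'))$ be the pair assigned to $s'$, with $f_R(u)=f_C(u)=0$.

### Backups

Let $\hat P$ be the empirical kernel of a fresh batch for round $j$. Put $p=P(u)$, $q=1-p$, $\hat p=\hat P(u)$ and $\hat q=1-\hat p$, where $\bot$ has probability zero. For an exit rule $f$ with $k$ exceptions, define

$$\underline p=\max\{0,\hat p-2(\alpha\hat q+\xi_R)\},\qquad\overline p=\hat p+2(\eta\hat q+\xi_C),$$

$$\underline F=(1-\alpha)\hat Pf_R-(k+1)\xi_R,\qquad\overline F=(1+4\eta)(\hat Pf_C+\xi_C).$$

A *backup* at $s$ combines an action $a$, an exit rule $f$, and a continuing entry $(R',C')$ at $u$. If $u=\bot$, take $R'=C'=0$. Its policy plays $a$ and then follows the entry assigned to the observed successor. Its pair is

$$R=(1-\gamma)r(s,a)+\gamma(\underline pR'+\underline F),\qquad C=(1-\gamma)c(s,a)+\gamma(\overline pC'+\overline F).\tag{3}$$

For a fixed action and template, each of $R$ and $C$ is a constant plus one term per successor, and that term depends only on the choice made at that successor. Round each of the $|S|+1$ terms of $C$ up to a multiple of $\Delta=\beta/(H(|S|+1))$. This raises $C$ by at most $\beta/H$ and leaves it below 2. As in McMahan (2024), a knapsack dynamic program over the successors then finds the largest $R$ for each attainable rounded $C$.

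The procedure BACKUPS$(s)$ does this for all actions and templates. It returns one backup of largest $R$ for each rounded $C$, with its pair clipped to $[0,1]^2$.

## Algorithm

**Algorithm 1: MenuEVI**

1. Draw a batch. Compute $\tilde P$ and the policies $\pi_\lambda$.
2. Draw a batch. Compute the menus $\mathcal L_0$.
3. For $j=1,\dots,J$:
   - Draw a batch, compute $\hat P$, and set $\mathcal L_j:=\mathcal L_{j-1}$.
   - Make $\lceil H\rceil$ passes. In each pass, add BACKUPS$(s)$ to $\mathcal L_j(s)$ for every $s$. Exit rules use $\mathcal L_{j-1}$, and continuing entries come from the current $\mathcal L_j$.
4. Among the entries of $\mathcal L_J(s_0)$ with $C\le\tau+\nu$, return the policy of one with the largest $R$. If there is none, return Fail.

The output is a finite-state controller whose memory is a pointer to the current entry.

The design rests on two observations. First, a continuing entry may depend on the current batch, but it is multiplied only by an estimate of a single probability. One batch can therefore serve all $\lceil H\rceil$ passes. Second, one round can follow a policy until the discounted probability of the history has halved, much as in a heavy-path decomposition (Sleator and Tarjan, 1983). Hence logarithmically many rounds suffice.

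## Correctness and Polynomial Running Time

We first collect the confidence statements.

**Claim 2.** *With probability at least $1-\delta$, the following hold for all $(s,a)$ and all $\lambda\in\Lambda$.*

- **(G1)** *Every $s'$ with $P(s')>\alpha$ is large. Every large $s'$ has $P(s')\ge\alpha/4$ and $P(s')/2\le\tilde P(s')\le2P(s')$.*
- **(G2)** $|\tilde PU_\lambda-PU_\lambda|\le\sqrt{2L\operatorname{Var}_P(U_\lambda)/N}+4(1+\lambda)L/N$.
- **(G3)** *The entry $b_\lambda(s)$ is sound, and $b_\lambda(s)\succeq_5V^{\pi_\lambda}(s)$.*
- **(G4)** *In every round, every exit rule $f$ with $k$ exceptions satisfies*

$$|\hat Pf_R-Pf_R|\le\alpha Pf_R+(k+1)\xi_R,\qquad|\hat Pf_C-Pf_C|\le2\eta Pf_C+\xi_C,$$

$$|\hat q-q|\le\min\{\alpha q+\xi_R,\ \eta q+\xi_C\}.$$

Claims 3, 4, 6 and 7 are asserted on this event.

**Claim 3.** *Every entry produced by MenuEVI is sound.*

The policies $\pi_\lambda$ are nearly optimal for the true Lagrangians, with an error that scales with the risk.

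**Claim 4.** *For every $\lambda\in\Lambda$, every state $s$ and every policy $\pi$, possibly randomized,*

$$V_R^{\pi_\lambda}(s)-\lambda(1-\eta)V_C^{\pi_\lambda}(s)\ge V_R^\pi(s)-7\alpha-\lambda\big((1+\eta)V_C^\pi(s)+\beta\big).$$

The next claim replaces arbitrary choices by a schedule. Combining such a Lagrangian exchange with separate treatment of a few expensive items is a standard device in approximation algorithms (e.g., Ravi and Goemans, 1996).

**Claim 5.** *Let finitely many ordered items $e$ have weights $w_e\ge0$ with $\sum w_e\le1$. Give each item a reference pair $(R_e,C_e)$ with $R_e\ge-1$ and $0\le C_e\le2$. For each $\lambda\in\Lambda$, give it an option $(R_{e,\lambda},C_{e,\lambda})\in[0,1]^2$ with*

$$R_{e,\lambda}-\lambda C_{e,\lambda}\ge R_e-\lambda C_e.$$

*Then there are schedules $\sigma,\sigma'$, differing on at most one item, such that*

$$\sum w_eC_{e,\sigma(e)}\le\sum w_eC_e+\beta,\qquad\sum w_eR_{e,\sigma'(e)}\ge\sum w_eR_e-2\alpha.$$

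Now fix a deterministic policy $\pi$. A history $h$ with $t$ transitions from $s_0$, whose actions follow $\pi$, has *weight* $w(h)=\gamma^t\Pr^\pi(h)$. Call $h$ a *node* if $w(h)>\alpha$. The nodes form a finite tree. A one-step extension of a node that is not itself a node is an *exit*. No exit extends another, so the weights of the exits sum to at most 1.

**Claim 6.** *There is a policy $\bar\pi$ with $V^{\bar\pi}(s_0)\succeq_{10}V^\pi(s_0)$ that agrees with $\pi$ at the nodes and switches permanently to some $\pi_\lambda$ at each exit. The multipliers at the exits of any one node agree with a schedule on $S$.*

Let $V^{\bar\pi}(h)$ be the value of the continuation of $\bar\pi$ after $h$.

**Claim 7.** *Let $0\le j\le J$, and let $h$ be a node or exit with last state $s$ and $w(h)\le2^j\alpha$. Then $\mathcal L_j(s)$ contains an entry $y$ with $y\succeq_{5+15j}V^{\bar\pi}(h)$.*

**Theorem 1.** *For all $\gamma,\epsilon,\delta\in(0,1)$ and $0<\nu\le\tau\le1$, MenuEVI is PAC-safe. It makes*

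$$O\left(|S||A|\,\mathcal N\,\ln^4\frac2{\epsilon\nu}\ \ln\frac{2|S||A|H}{\epsilon\nu\delta}\right)$$

*simulator calls. Its number of arithmetic operations and the size of the returned controller are polynomial in $|S|,|A|,H,1/\epsilon,1/\nu$ and $\ln(1/\delta)$.*

**Remark.** If the output and the competing policies may be randomized, the first two terms of $\mathcal N$ suffice.

## Lower Bound on the Sample Size

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\epsilon,\tau,\nu/\tau\le c_0$, $\delta\le1/2$, $|A|\ge2$, $|S|\ge\min\{1/\epsilon,\tau/\nu\}$ and $H\ge\log_2|S|$. Then every PAC-safe algorithm makes*

$$\Omega\big(|S||A|\,\mathcal N/\ln^2(1/\epsilon)\big)$$

*calls in expectation on some C-MDP with these parameters. This holds with adaptive sampling and unlimited computation, even if the algorithm need only compete with stationary deterministic policies.*

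The last two terms of $\mathcal N$ come from actions that lead to one of $k$ nearly equally likely states, each offering an indivisible gamble. A good policy must accept exactly half of the gambles. To compare two such actions, the learner must estimate the probability of the most likely, or least likely, half. This is harder than estimating one probability by a factor of almost $k$.

## Conclusion

With one constraint, a near-optimal deterministic finite-memory policy can be learned in polynomial time from $\tilde O(|S||A|\mathcal N)$ simulator calls. In the range of Theorem 2, only logarithmic factors can be saved. We have not tried to make the running time practical, and the analysis does not cover several constraints or unequal discount factors.

## Supplementary Materials

The constructions below use three absorbing states: *good*, where $(r,c)=(1,0)$; *catastrophic*, where $(r,c)=(0,1)$; and *neutral*. In these constructions $(r,c)=(0,0)$ outside the good and catastrophic states.

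### Proof of Claim 1

Take a directed graph with $n\ge2$ vertices, a source $s_0$ and a different target vertex. Actions follow outgoing edges, and spare actions stay in place. From the target, every action leads to the good or the catastrophic state with equal probability. Thus every policy maximizes $V_R-V_C$.

Let $\gamma=1-1/n$ and $\tau=\gamma^n/2\ge1/8$. A stationary deterministic policy either never reaches the target and has value $(0,0)$, or reaches it along a simple path with $l\le n-1$ edges and has $V_R=V_C=\gamma^{l+1}/2$. This number equals $\tau$ for a Hamiltonian path, and is at least $\tau+1/(8n)$ for any shorter path.

Take $\epsilon=\nu=1/(20n)$. If a Hamiltonian path from source to target exists, every acceptable stationary output traces one. This can be verified, which puts an NP-complete problem in RP. ∎

### Proof of Claim 2

**(G1).** Apply (2) to the indicator of $s'$, with $\ell=L$ and $\zeta=1/4$. This gives $|\tilde P(s')-P(s')|\le P(s')/4+\alpha/16$. Hence $P(s')>\alpha$ implies $\tilde P(s')\ge\alpha/2$, and $\tilde P(s')\ge\alpha/2$ implies $P(s')\ge\alpha/4$. In the latter case the error is at most $P(s')/2$.

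**(G2).** We use the absorbing-state argument of Agarwal, Kakade, and Yang (2020). Fix $\lambda$ and $s$. For $v\in[-\lambda,1]$, modify the empirical Lagrangian MDP by making $s$ absorbing with one-step reward $(1-\gamma)v$. Let $U^v$ be its optimal value function.

The function $U^v$ takes values in $[-\lambda,1]$ and is independent of the samples drawn at $s$. Also $\|U^v-U^{v'}\|_\infty\le|v-v'|$. For $v=U_\lambda(s)$ we have $U^v=U_\lambda$, because $U_\lambda$ solves the modified Bellman equation.

Apply the first inequality of (2), rescaled, to $U^v$ for each $v$ in a grid of $O(N_0)$ points with spacing at most $(1+\lambda)L/N$. Passing from the nearest grid point to $U_\lambda$ changes the deviation by at most $2(1+\lambda)L/N$, and the standard deviation by at most $(1+\lambda)L/N$. Since $2L\le N$, (G2) follows.

**(G3).** For fixed $(\lambda,s)$ no sample is read twice, so the trajectories are independent and have the true law. Let $X_T$ and $Y_T$ be the expected truncated reward and risk. By (1) and (2) with $n=N/T$,

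$$|\hat X-X_T|\le2\alpha,\qquad|\hat Y-Y_T|\le\eta Y_T+\beta.$$

Truncation lowers each value by at most $\min\{\alpha,\beta\}$. The pair $(R,C)$ of the base entry therefore satisfies

$$V_R^{\pi_\lambda}(s)-5\alpha\le R\le V_R^{\pi_\lambda}(s),\qquad V_C^{\pi_\lambda}(s)\le C\le e^{3\eta}\big(V_C^{\pi_\lambda}(s)+3\beta\big).$$

Clipping preserves these inequalities.

**(G4).** Condition on all earlier batches, and assume (G1). This fixes the exit rules of the round. Each menu has at most $|\Lambda|+J\lceil H\rceil(2/\Delta+1)$ entries. Hence some polynomial $Q$ in $|S|,H,1/\alpha,1/\beta$ bounds both the number of templates for $(s,a)$ and the total number of entries.

There are at most $Q^{k+1}$ rules with $k$ exceptions. Apply (2) to each $f_R$, with $\ell=(k+1)L$ and $\zeta=\alpha$. The total failure probability is at most $2\sum_{k\ge0}(Qe^{-L})^{k+1}\le4Qe^{-L}$.

The restriction of $f_C$ to the small successors is determined by the template. Apply (2) to it with $\ell=L$ and $\zeta=\eta$. Do the same for the indicator of each large $s'$. By (1) and (G1),

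$$|\hat P(s')-P(s')|\le\eta P(s')+\xi_C\le2\eta P(s').$$

Multiply by $f_C(s')$, sum over large $s'$, and add the small part. This gives the bound for $f_C$, whatever the exceptions are. The bound for $q$ is (2) for the indicator of $S\setminus\{u\}$.

Altogether, the failure probability is at most $e^{-L}$ times a polynomial in $|S|,|A|,H,1/\alpha,1/\beta$ that does not depend on $K$. It is at most $\delta$ when $K$ is large enough. ∎

### Proof of Claim 3

Let $(\zeta,\xi)$ be $(\alpha,\xi_R)$ or $(\eta,\xi_C)$. From $|\hat q-q|\le\zeta q+\xi$ we obtain

$$\zeta q+\xi\le2(\zeta\hat q+\xi)\le3(\zeta q+\xi).$$

Therefore

$$p-4(\alpha q+\xi_R)\le\underline p\le p\le\overline p\le p+4(\eta q+\xi_C).\tag{4}$$

Next, (G4), $Pf_R\le q$ and $(1+4\eta)(1-2\eta)\ge1$ give

$$Pf_R-2\alpha q-2(k+1)\xi_R\le\underline F\le Pf_R,\qquad Pf_C\le\overline F\le e^{6\eta}(Pf_C+2\xi_C).\tag{5}$$

By (3)–(5) and the one-step evaluation equation, a backup of sound entries has $R\le V_R$ and $C\ge V_C$. Rounding $C$ upward preserves this. So does clipping, which here can only raise $R$ to 0 or lower $C$ to 1. Induction from (G3) completes the proof. ∎

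### Proof of Claim 4

Write $U=U_\lambda$ and $g=(1-\gamma)(r-\lambda c)$. Let $\theta=\min\{\alpha,\eta/\lambda\}$, with $\theta=\alpha$ if $\lambda=0$. Then $\theta(1+\lambda)\le\alpha+\eta\le1/60$. Put $\xi=2L/(\theta N)$, so that $\xi\le\xi_R+\lambda\xi_C$.

Along a trajectory of the true MDP from $s$, define

$$G_t=\sum_{i<t}\gamma^ig(s_i,a_i)+\gamma^tU(s_t)\in[-\lambda,1].$$

Condition on the history through $a_t$. The increment $G_{t+1}-G_t$ has mean and variance

$$D_t=\gamma^t\big(g(s_t,a_t)+\gamma PU-U(s_t)\big),\qquad v_t=\gamma^{2t+2}\operatorname{Var}_P(U).$$

By (G2),

$$\gamma^{t+1}|PU-\tilde PU|\le\sqrt{2Lv_t/N}+4(1+\lambda)L/N\le\theta v_t/2+\xi.$$

The empirical Bellman equation says that $g(s_t,a_t)+\gamma\tilde PU\le U(s_t)$, with equality under $\pi_\lambda$. Hence $D_t\le\theta v_t/2+\xi$ under $\pi$, and $D_t\ge-\theta v_t/2-\xi$ under $\pi_\lambda$.

Let $\psi_\pm(z)=z\pm\theta z^2$. On $[-\lambda,1]$ both functions have derivative in $[0,2]$. The conditional mean of $\psi_\pm(G_{t+1})$ is $\psi_\pm(G_t+D_t)\pm\theta v_t$. Thus $\mathbb E\psi_-(G_t)$ rises by at most $2\xi$ per step under $\pi$, and $\mathbb E\psi_+(G_t)$ falls by at most $2\xi$ per step under $\pi_\lambda$. Since $\psi_-(U(s))\le\psi_+(U(s))$,

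$$\mathbb E^\pi\psi_-(G_T)\le\mathbb E^{\pi_\lambda}\psi_+(G_T)+4T\xi.$$

Let $X,Y\in[0,1]$ be the normalized discounted reward and risk of the whole trajectory. Then $|G_T-(X-\lambda Y)|\le\gamma^T(1+\lambda)\le\alpha$, and

$$\theta(X-\lambda Y)^2\le\theta(1+\lambda^2Y)\le\alpha+\lambda\eta Y.$$

It follows that, at $s$,

$$V_R^\pi-\lambda(1+\eta)V_C^\pi-3\alpha\le V_R^{\pi_\lambda}-\lambda(1-\eta)V_C^{\pi_\lambda}+3\alpha+4T\xi.$$

Finally, $4T\xi\le\alpha+\lambda\beta$ by (1). ∎

### Proof of Claim 5

Let $R^*,C^*$ be the weighted totals of the reference pairs, and let $R(\sigma),C(\sigma)$ be those of a schedule. The constant schedule $\lambda_{\max}$ has risk at most $C^*+2/\lambda_{\max}\le C^*+\beta$.

Starting from it, lower the multipliers by $\alpha$, one item at a time in order. Repeat until all multipliers are zero. Every assignment visited is a schedule.

If the risk never exceeds $C^*+\beta$, let both $\sigma$ and $\sigma'$ be the zero schedule, whose reward is at least $R^*$. Otherwise let $\sigma'$ be the first schedule whose risk exceeds $C^*+\beta$, and let $\sigma$ be its predecessor. Say $\sigma'$ takes values in $\{\lambda,\lambda+\alpha\}$ with $\lambda\ge0$. For either value,

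$$R_{e,\sigma'(e)}-R_e\ge\lambda\big(C_{e,\sigma'(e)}-C_e\big)-\alpha C_e.$$

Summing gives $R(\sigma')-R^*\ge\lambda(C(\sigma')-C^*)-2\alpha\ge-2\alpha$. ∎

### Proof of Claim 6

Apply Claim 5 to the exits, ordered by last state, with their weights. For an exit $e$ with last state $s$, use the reference pair and options

$$\big(V_R^\pi(e)-7\alpha,\ (1+\eta)V_C^\pi(e)+\beta\big),\qquad\big(V_R^{\pi_\lambda}(s),\ (1-\eta)V_C^{\pi_\lambda}(s)\big).$$

Claim 4, applied to the continuation of $\pi$ after $e$, verifies the hypothesis.

Let $\bar\pi$ switch to $\pi_{\sigma(e)}$ at $e$. By the choice of order, the multipliers at the exits of each node agree with a schedule on $S$. Every exit has weight at most $\alpha$, so $R(\sigma)\ge R(\sigma')-\alpha$. Therefore

$$\sum_ew(e)V_R^{\bar\pi}(e)\ge\sum_ew(e)V_R^\pi(e)-10\alpha,$$

$$(1-\eta)\sum_ew(e)V_C^{\bar\pi}(e)\le(1+\eta)\sum_ew(e)V_C^\pi(e)+2\beta.$$

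The two policies collect the same reward and risk at the nodes, and $(1+\eta)/(1-\eta)\le e^{3\eta}$. The claim follows. ∎

### Proof of Claim 7

For an exit the claim is (G3), since $\mathcal L_0\subseteq\mathcal L_j$. This covers $j=0$. Let $j\ge1$, assume the claim for $j-1$, and let $h$ be a node.

**Step 1: extract a path.** Consider the nodes that extend $h$, including $h$ itself, and have weight greater than $w(h)/2$. Two incomparable extensions have total weight at most $w(h)$, so these nodes form a path $h=h_0,\dots,h_m$.

Let $u_t$ be the last state of $h_t$, let $a_t$ be the action taken there, and set $u_{m+1}=\bot$. Write

$$P_t=P(\cdot|u_t,a_t),\qquad p_t=P_t(u_{t+1}),\qquad q_t=1-p_t,\qquad\omega_t=\gamma^t\prod_{i<t}p_i,$$

and define $\tilde P_t$ in the same way. Since $\omega_t=w(h_t)/w(h)>1/2$ for $t\le m$,

$$m+1\le\lceil H\rceil\le2H,\qquad p_t>\tfrac12\ \ (t<m),\qquad\sum_{t<m}q_t\le\ln2.\tag{6}$$

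A *branch* is a pair $(t,s')$ with $t\le m$ and $s'\ne u_{t+1}$. Its history is an exit or a node of weight at most $w(h)/2$. In both cases its weight is at most $2^{j-1}\alpha$, so the induction hypothesis supplies an entry $y_{t,s'}\in\mathcal L_{j-1}(s')$ for it. If $s'$ is small, the branch is an exit by (G1), and we take the base entry of the policy that $\bar\pi$ uses there.

For any assignment $y$ of entries to the branches, put

$$\Phi(y)=\sum_{t=0}^m\omega_t\Big[(1-\gamma)(r,c)(u_t,a_t)+\gamma\sum_{s'\ne u_{t+1}}P_t(s')\,y_{t,s'}\Big].$$

The branches are disjoint events, so $\sum_{(t,s')}\omega_tP_t(s')\le1$. For the chosen entries, therefore,

$$\Phi(y)\succeq_{5+15(j-1)}V^{\bar\pi}(h).\tag{7}$$

**Step 2: replace $y$ by exit rules.** Let $B$ be the sum of $\omega_tP_t(s')C(y_{t,s'})$ over the large branches. Then $B\le1$ and $\gamma B\le\Phi_C(y)$. Let $\kappa$ be the least positive multiple of $\beta$ with $\kappa\ge\eta B$. Then $\kappa\le\eta B+\beta\le1$.

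Call a large branch *exceptional* if $\tilde P_t(s')C(y_{t,s'})>\kappa$. By (G1) and $\omega_t>1/2$, each exceptional branch contributes more than $\kappa/4$ to $B$. There are thus at most $4/\eta$ of them.

Apply Claim 5 to the other large branches, ordered by $s'$. Use weights $\gamma\omega_tP_t(s')$, reference pairs $y_{t,s'}$, and the options $d_{\kappa,\lambda}(s')$ for the pair $(u_t,a_t)$. The hypothesis holds because $y_{t,s'}$ obeys the cap. By (G1), each option has weighted risk at most $2\gamma\kappa$, so $C(\sigma')\le C(\sigma)+2\gamma\kappa$.

Let $f$ use $\sigma'$ on these branches and agree with $y$ elsewhere. Then

$$\Phi_R(f)\ge\Phi_R(y)-2\alpha,\qquad\Phi_C(f)\le\Phi_C(y)+\beta+2\gamma\kappa\le(1+2\eta)\Phi_C(y)+3\beta.$$

Hence

$$\Phi(f)\succeq_3\Phi(y).\tag{8}$$

By Claim 6 and the construction, the part $f_t$ of $f$ at time $t$ is an exit rule for $(u_t,a_t)$ with continuing state $u_{t+1}$. If it has $k_t$ exceptions, then $\sum_tk_t\le4/\eta$.

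**Step 3: back up along the path.** Set $R_{m+1}=C_{m+1}=0$. For $t=m,\dots,0$, pass $m+1-t$ considers the backup formed from $a_t$, $f_t$ and $(R_{t+1},C_{t+1})$. It adds to $\mathcal L_j(u_t)$ an entry $(R_t,C_t)$ whose reward is no smaller, and whose risk is at most $\beta/H$ larger, than the pair (3) of that backup. By (6) there are enough passes.

For the reward, (4), (5) and $0\le R_{t+1}\le1$ give

$$R_t\ge(1-\gamma)r(u_t,a_t)+\gamma\big(p_tR_{t+1}+P_tf_{t,R}\big)-6\alpha q_t-(2k_t+6)\xi_R.$$

Unrolling this and using (1), (6) and $q_m=1$, we get

$$R_0\ge\Phi_R(f)-6\alpha(1+\ln2)-(8/\eta+12H)\xi_R\ge\Phi_R(f)-12\alpha.$$

For the risk, (5) gives

$$C_t\le(1-\gamma)c(u_t,a_t)+\gamma\overline p_tC_{t+1}+\gamma e^{6\eta}\big(P_tf_{t,C}+2\xi_C\big)+\beta/H.$$

For $t<m$, (4) and $p_t>1/2$ imply $\overline p_t\le p_t\exp(8\eta q_t+8\xi_C)$. By (1) and (6), these exponents sum to at most $8\eta\ln2+\eta/8\le6\eta$. Thus $\gamma^t\prod_{i<t}\overline p_i\le e^{6\eta}\omega_t$ for $t\le m$, and

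$$C_0\le e^{12\eta}\big(\Phi_C(f)+2H(2\xi_C+\beta/H)\big)\le e^{12\eta}\big(\Phi_C(f)+3\beta\big).$$

So $(R_0,C_0)\succeq_{12}\Phi(f)$. Chaining this with (8) and (7) completes the induction. ∎

### Proof of Theorem 1 and the Remark

Work on the event of Claim 2, which does not depend on any competing policy. By Claim 3, a returned policy has risk at most $\tau+\nu$.

Let $\pi$ be feasible and deterministic. The initial history has weight $1=2^J\alpha$. Since $15J+15\le30J$, Claims 6 and 7 give an entry $(R,C)\succeq_{30J}V^\pi(s_0)$ in $\mathcal L_J(s_0)$. It has $R\ge V_R^\pi(s_0)-\epsilon/4$. With $z=30J\eta=\nu/(4\tau)\le1/4$, it also has

$$C\le e^z\tau(1+z)\le\tau e^{2z}\le\tau(1+4z)=\tau+\nu.$$

The algorithm therefore returns an entry whose reward bound is at least $R$. Soundness gives the second part of Definition 1.

The number of calls is $(J+2)N|S||A|$. We have $J=O(\ln(2/\epsilon))$, $N=O(LN_0)$ and $N_0=O(\mathcal N\ln^3(2/(\epsilon\nu)))$, which yields the stated bound.

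Policy iteration computes each $\pi_\lambda$ in a number of operations polynomial in $|S|$, $|A|$ and $H$ (Ye, 2011). The numbers of multipliers, templates, entries, passes and knapsack table cells are all polynomial. Each entry stores either a stationary policy, or one action and $|S|$ pointers. This proves the theorem.

For the remark, note that (G2), (G3) and Claim 4 need only the first two terms of $N_0$. Given any policy $\pi$, repeat the proof of Claim 6 with $1/\alpha$ items of weight $\alpha$, all located at $s_0$. This produces a lottery over at most two consecutive policies $\pi_\lambda$, with probabilities that are multiples of $\alpha$. The corresponding average of base entries is $\succeq_{15}V^\pi(s_0)$. It suffices to apply line 4 of the algorithm to these polynomially many lotteries. ∎

### Proof of Theorem 2

Throughout, $c_0$ is sufficiently small. In particular, $|S|\ge1/c_0$ is large.

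**The common frame.** Choose $D$ with $|S|/8<2^D\le|S|/4$. From $s_0$, actions move deterministically down a binary tree of depth $D$, with spare actions duplicating the first one. An *arm* is a pair of a leaf and an action. The number of arms is $M\ge|S||A|/8\ge16$.

There is room for the three absorbing states and $|S|/4$ further states. Unused states behave like the neutral state. Since $D+2\le H$, we have $\gamma^{D+2}\ge1/4$.

Let $\mathcal Q_0$ and $\mathcal Q_1$ be priors on the transition distribution of one arm. In *world $i$*, arm $i$ is drawn from $\mathcal Q_1$ and all other arms from $\mathcal Q_0$, independently. In *world 0*, all arms are drawn from $\mathcal Q_0$.

**Claim 8.** *Suppose the laws of $\lfloor n\rfloor$ samples from one arm under the two priors are within total variation $1/4$. Suppose each deterministic policy is labelled with at most one arm, independently of the instance, so that in world $i$ every acceptable output is a policy with label $i$. Then a PAC-safe algorithm makes more than $Mn/16$ calls in expectation on some instance.*

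*Proof.* Suppose not, and let $N_i$ count the calls to arm $i$. In world 0, Markov's inequality gives

$$\sum_i\big[\Pr(N_i>n)+\Pr(\text{the output has label }i)\big]\le M/16+1\le M/8.$$

So for some $i$, with probability at least $7/8$, the algorithm halts with $N_i\le n$ and without label $i$. This event is determined by the first $\lfloor n\rfloor$ samples of arm $i$, the samples of the other arms, and the algorithm's coins. In world $i$ it therefore has probability at least $5/8>\delta$, a contradiction. ∎

**The first two terms.** Let an arm with parameter $\rho$ return to its own leaf with probability $\gamma$. It moves to a target state with probability $(1-\gamma)\rho$, and otherwise to the neutral state.

A deterministic policy uses a fixed sequence of arms $i_0,i_1,\dots$ while it remains at its leaf. Its discounted probability of reaching the target is

$$\Gamma\sum_{t\ge0}(1-\gamma^2)\gamma^{2t}\rho(i_t),\qquad\Gamma=\frac{\gamma^{D+1}}{1+\gamma}\ge\frac18.$$

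Label the policy with the arm, if any, that receives more than half of the weights $(1-\gamma^2)\gamma^{2t}$. Let $\mathcal Q_0,\mathcal Q_1$ be point masses at $\rho_0,\rho_1$, chosen in one of two ways.

- The target is good, $\rho_0=1/2$ and $\rho_1=1/2+3\epsilon/\Gamma$.
- The target is catastrophic, $\rho_0=(\tau+3\nu)/\Gamma\le1/2$ and $\rho_1=\tau/\Gamma$.

In both cases, always using arm $i$ is feasible in world $i$, and an acceptable policy gives arm $i$ weight at least $2/3$. The Kullback–Leibler divergence of one sample is at most

$$\frac{(1-\gamma)(\rho_1-\rho_0)^2}{\rho_0(1-\rho_0)},$$

which is $O(\epsilon^2/H)$ in the first case and $O(\nu^2/(H\tau))$ in the second. Pinsker's inequality and Claim 8 give the lower bounds

$$\Omega(MH/\epsilon^2)\quad\text{and}\quad\Omega(MH\tau/\nu^2).\tag{9}$$

**The last two terms.** We combine the paired perturbations of Paninski (2008) with moment matching. The underlying difficulty is that of estimating the distance to the uniform distribution (Valiant and Valiant, 2011).

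Add $k$ *item* states, with $k$ even, and fix $\mu,\varphi\in(0,1]$. An arm has a parameter $z\in[-1,1]^{k/2}$. It moves to items $2j-1$ and $2j$ with probabilities $(\mu/k)(1\pm\varphi z_j)$, and otherwise to the neutral state. Put $Z=(2/k)\sum_j|z_j|$.

**Claim 9.** *There are absolute constants $c_1>0$ and $k_0$ such that the following holds for even $k\ge k_0$, with $\ell=2\lceil\log_2k\rceil$ and $g=c_1/\ell$. There are priors $\mathcal Q_0,\mathcal Q_1$ on $z$ and a number $z_*\in[0,1-g]$ such that $Z\le z_*$ under $\mathcal Q_0$ and $Z\ge z_*+g$ under $\mathcal Q_1$. For all $\mu$ and $\varphi$, the two laws of*

$$n\le\frac{k\ell}{8e\mu\varphi^2}\tag{10}$$

*samples are within total variation $1/4$.*

*Proof.* Let $E_\ell$ be the error of the best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $\ell$. For even $\ell$, Lemma 1 of Cai and Low (2011) provides probability measures $\chi_0,\chi_1$ on $[-1,1]$ that have equal moments up to order $\ell$ and satisfy

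$$\int|t|\,d\chi_1-\int|t|\,d\chi_0=2E_\ell.$$

By Bernstein's theorem, also stated there, $\ell E_\ell$ tends to a positive constant. So $2E_\ell\ge3g$ for a suitable $c_1$.

Put $z_*=g+\int|t|\,d\chi_0$. Let $\mathcal Q_b$ be the product measure $\chi_b^{k/2}$ conditioned on the required inequality for $Z$. By Hoeffding's inequality, each conditioning removes probability at most $e^{-kg^2}$, which is at most $1/16$ for large $k_0$. It remains to bound the distance under the product priors by $1/8$.

The pair of items in which a sample falls, if any, has a law that does not depend on $z$. Condition on this information, and let $n_j$ samples fall in pair $j$. Their signs $e_1,\dots,e_{n_j}\in\{\pm1\}$ are independent of those of the other pairs. Relative to uniform signs they have density

$$\sum_{I\subseteq[n_j]}\varphi^{|I|}\Big(\int t^{|I|}d\chi_b\Big)\prod_{i\in I}e_i.$$

The sign products are orthonormal, and the terms with $|I|\le\ell$ agree for $b=0,1$. So the total variation for pair $j$ is at most $\big(\sum_{l>\ell}\binom{n_j}l\varphi^{2l}\big)^{1/2}$. For $l>\ell$, (10) gives

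$$\mathbb E\binom{n_j}l\varphi^{2l}\le\frac{(2n\mu\varphi^2/k)^l}{l!}\le\frac{(\ell/(4e))^l}{l!}\le4^{-l}.$$

By Jensen's inequality and summation over the pairs, the total distance is at most $(k/2)2^{-\ell}\le1/(2k)\le1/8$. ∎

At an item, one action *accepts*. It leads to the catastrophic state with probability $\rho$, and otherwise to the good state. All other actions lead to the neutral state.

A deterministic policy thus selects one arm, which is its label, and a set $I$ of accepted items. If $p(I)$ is the probability of $I$ under that arm, the policy has value

$$\Gamma\,p(I)\,(1-\rho,\ \rho),\qquad\text{where now }\Gamma=\gamma^{D+2}\ge\tfrac14.$$

Every such choice is realized by a stationary policy. Among sets of size $k/2$, the largest and smallest probabilities are $\frac\mu2(1\pm\varphi Z)$. Every item has probability within $(\mu/k)(1\pm\varphi)$. Hence, if $k\varphi\le1/4$,

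$$p(I)\ge\frac\mu2(1+\varphi)+\frac\mu{2k}\ \text{ for }|I|>\frac k2,\qquad p(I)\le\frac\mu2(1-\varphi)-\frac\mu{2k}\ \text{ for }|I|<\frac k2.\tag{11}$$

Write $x=\tau/\nu$ and $y=1/\epsilon$. The last two terms of $\mathcal N$ are $xy^2$ and $x^2y$, and it suffices to treat the larger one. Let $c_2>0$ be a sufficiently small absolute constant.

*Case 1: $x\le y$.* Take $k=2\lfloor c_2x/\ln y\rfloor$. If $k<k_0$, then $xy^2/\ln^2y=O(y^2)$, and (9) suffices. Otherwise set

$$\mu=1,\qquad\varphi=\frac{32\epsilon}g,\qquad\rho=\frac{2\tau}{\Gamma(1+\varphi)}\le\frac12.$$

Since $\ell=O(\ln y)$, a small $c_2$ ensures that $k\varphi\le1/4$, $k<x/2$ and $k\le|S|/4$.

All sets of size $k/2$ are feasible. By (11), a larger set has risk at least $\tau+\tau/(2k)>\tau+\nu$. In world $i$, compare the most likely half of arm $i$ with any set of size at most $k/2$ on another arm. The reward of the former is greater by at least

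$$\Gamma(1-\rho)\varphi g/2\ge2\epsilon.$$

So every acceptable output has label $i$. Claims 8 and 9 give $\Omega(Mk/(\ell\epsilon^2))=\Omega(Mxy^2/\ln^2y)$ calls.

*Case 2: $x>y$.* Take $k=2\lfloor c_2\tau y/\ln y\rfloor$. If $k<k_0$, then $x^2y/\ln^2y=O(x^2/\tau)=O(\tau/\nu^2)$, and (9) suffices. Otherwise set

$$\rho=\frac12,\qquad\varphi=\frac2{xg},\qquad\mu=\frac{4\tau}{\Gamma\big(1-\varphi(z_*+g)\big)}.$$

A small $c_2$ ensures that $k\varphi\le1/4$, $k<\tau y$ and $k\le|S|/4$. Also $\Gamma\mu\ge4\tau$ and $\mu\le32\tau\le1$.

In world $i$, the least likely half of arm $i$ is feasible. By (11), any set of size less than $k/2$ has reward lower by at least $\Gamma\mu/(4k)\ge\tau/k>\epsilon$. Any set of size at least $k/2$ on another arm has risk at least

$$\frac{\Gamma\mu}4(1-\varphi z_*)=\tau+\frac{\Gamma\mu}4\varphi g\ge\tau+2\nu.$$

Again every acceptable output has label $i$. Claims 8 and 9 give $\Omega(Mkx^2/(\ell\tau))=\Omega(Mx^2y/\ln^2y)$ calls.

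Every competing policy used above is stationary. Taking the largest of these bounds and those in (9), and using $M\ge|S||A|/8$, proves the theorem. ∎
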